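# WHEN THE SELECTION RESPONSE OF A SPECTRAL MEMORY IS UNAVOIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polar memory fitted to the current gradient can be scored on that gradient by Stein's unbiased risk estimate (SURE). The known oracle inequality for the resulting selector has two remainders: the square root of the candidates' disagreement, and a response term of undetermined size. We ask whether any procedure can do without the second. The model has $m\times r$ gradients with $m>r$, known Gaussian noise, signals that may depend on past observations, and a fixed number of memories with arbitrary predictable offsets. For fixed dimensions and horizon $T$, the best constant in an oracle that charges only disagreement has order $(\log T)^{1/4}$ if $m-r=2$, order $(\log\log T)^{1/2}$ if $m-r=3$, and order one if $m-r\ge4$. Even the last case is not dimension-free: for $m-r=4$ and long horizons, the constant is at least of order $\sqrt{m/\log m}$. The lower bounds cover every contraction-valued procedure, and a band-limited score attains the orders in $T$. The SURE selector itself pays polynomially more. With its own five memories and bounded average signal power, its mixture has worst-case excess loss $T^{3/4}$ for $m-r=1$ and $T^{3/5}$ for $m-r=2$, up to logarithmic factors. For the optimal constant at $m-r=1$ we prove only an upper bound.

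## 1 INTRODUCTION

When two memory rules propose nearly the same update, choosing between them should cost little. This is true if both proposals are fixed before the gradient arrives. If they are fitted to that gradient, a selector must also learn how differently they follow its noise, which involves a derivative of their difference. We study what this derivative costs for polar updates.

We use the model of Anonymous (2027), called *the source paper* below:

$$G_t=S_t+\sigma Z_t\in\mathbb R^{m\times r},\qquad \mathcal D(S,Q)=\|S\|_*-\langle S,Q\rangle,\qquad \|Q\|_{\rm op}\le1. \tag{1}$$

The noise is standard Gaussian, $\sigma$ is known, and the action is chosen after $G_t$ is seen. The source paper mixes $N\ge2$ polar memories with exponential weights on SURE scores. We call this selector the *SURE rule*. By Corollary 4 there, its expected excess loss over the best fixed memory satisfies

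$$\mathrm{Ex}_T\le C\sigma\sqrt{(r+\bar v)\log N}+J_T. \tag{2}$$

Here $\bar v$ is the accumulated weighted disagreement and $J_T$ is the response budget. The source paper shows that response is not dominated by disagreement pointwise. This leaves two possibilities: $J_T$ might be harmless in expectation, or another procedure might avoid it.

Both depend on the number of extra rows, $d=m-r$. Near a matrix with smallest singular value $s$, a small offset $\Delta$ changes the polar action by about $\Delta/s$ and its divergence by about $\Delta/s^2$. For a standard Gaussian matrix, $\Pr(s\le\epsilon)\asymp\epsilon^{d+1}$, so $s^{-2}$ has a second moment only when $d\ge4$. On its own, this is a defect of one score. Our main step turns it into an obstruction for all procedures.

| $d=m-r$ | Best constant in a response-free oracle | Worst excess of the SURE rule, up to logarithms |
|---|---|---|
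| 1 | $O(\sqrt{\log T\log\log T})$ | $T^{3/4}$ |
| 2 | $\Theta((\log T)^{1/4})$ | $T^{3/5}$ |
| 3 | $\Theta(\sqrt{\log\log T})$ | at most $T^{1/2}$ |
| $\ge4$ | $\Theta(1)$ | at most $T^{1/2}$ |

Table 1: Orders in $T$ for fixed $m,r,N$, with feedback allowed. The last column concerns mixture or sampled output, with average signal power at most $\sigma^2$.

**Contributions.** We construct two memories and a feedback signal on which every procedure pays for the derivative of the divergence when $d\ge2$ (Theorem 1). A uniform comparison between action differences and divergence differences (Lemma 2) gives a selector with matching dependence on $T$ (Theorem 3). We then determine the worst-case exponent of the SURE rule for $d=1,2$ (Theorem 4). That lower bound uses the source paper's own memory bank and covers its $3\times2$ experimental shape.

**Relation to SURE and aggregation.** Affine estimators can be aggregated without splitting (Dalalyan & Salmon, 2012; Peng, 2026). For nonlinear maps, Bellec & Zhang (2021) express the variance of a Stein residual through the map and its Jacobian, and analyze SURE tuning of Lipschitz estimators. Their identity explains why a Jacobian term enters upper bounds. We ask whether every procedure must pay such a term, and we do so for polar maps, which are not Lipschitz.

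**Gaussian mixtures and online selection.** Oscillating perturbations of a Gaussian prior and band-limited kernels are established tools for mixture estimation and empirical Bayes (Kim, 2014; Polyanskiy & Wu, 2021; Kim & Guntuboyina, 2022). Chen & Wu (2026) identify a sharp logarithmic loss in passing from a mixture density to its score. Our logarithms have the same origin, but their powers are set by the codimension of rank loss. Recentering a hidden signal at the observer's belief is an idea from games with incomplete information (Kyle, 1985; Aumann & Maschler, 1995). Moulin et al. (2025) and Shibukawa & Ito (2026) study adaptive expert algorithms under heavy-tailed observed losses. In Theorem 4 the loss is hidden, and the heavy tail comes from the selector's own correction.

## 2 A RESPONSE-FREE ORACLE AND THE SURE RULE

Write $|\cdot|$ for the Frobenius norm, $P(x)$ for the polar factor, and $s(x)$ for the smallest singular value. At full rank, the divergence of $P$ is

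$$\kappa(x)=d\sum_j\frac1{s_j}+2\sum_{j<k}\frac1{s_j+s_k}. \tag{3}$$

An *instance* consists of $\mathcal F_{t-1}$-measurable signals $S_t$, with $\mathbb E|S_t|^2<\infty$, and $\mathcal F_{t-1}$-measurable offsets $B_{t,i}$. The noise $Z_t$ is independent of $\mathcal F_{t-1}$. The candidates are

$$A_{t,i}=P(G_t+B_{t,i}),\qquad i=1,\dots,N.$$

These are the source paper's affine-current memories, divided by their current gains. A *procedure* knows $\sigma$ and $T$, sees observations and offsets up to time $t$, may randomize, and outputs a contraction $Q_t$.

**The optimal constant.** Put $w_t=\max_{i,j}|A_{t,i}-A_{t,j}|^2$ and

$$\mathrm{Ex}_T=\max_i\mathbb E\sum_t\big[\mathcal D(S_t,Q_t)-\mathcal D(S_t,A_{t,i})\big],\qquad V=\mathbb E\sum_tw_t.$$

Let $\mathfrak C_T=\mathfrak C_T(m,r,N)$ be the infimum of all $C\ge0$ for which some procedure satisfies

$$\mathrm{Ex}_T\le C\sigma\sqrt{r+V}\quad\text{on every instance.} \tag{4}$$

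The weighted disagreement of any mixture of the $N$ candidates is at most $w_t$, so (4) is a generous form of (2) without $J_T$. For candidates that do not depend on the current observation, the proof of (2) gives (4) with $C=O(\sqrt{\log N})$, independently of dimension and horizon.

**The SURE rule.** This rule uses scores $u_{t,i}=\langle G_t,A_{t,i}\rangle-\sigma^2\kappa(G_t+B_{t,i})$. It adds a predictable safety isometry $A_{t,0}$ with score $\langle G_t,A_{t,0}\rangle$. Its base masses are $\omega_0=(T+1)^{-2}$ and $\omega_i=(1-\omega_0)/N$. With $\gamma=1/(T+1)$, $\pi_1=\omega$ and $k_t=\eta_t/\eta_{t-1}$, it sets

$$\begin{gathered}
q_{t,i}\propto\pi_{t,i}e^{\eta_tu_{t,i}},\qquad Q_t=\sum_iq_{t,i}A_{t,i},\qquad v_t=\sum_iq_{t,i}|A_{t,i}-Q_t|^2\le r,\\
\eta_t=\frac{\sqrt{\log(1/\omega_1)}}{\sigma\sqrt{r+\sum_{j<t}v_j}},\qquad
\widetilde\pi_{t,i}\propto\omega_i^{1-k_t}q_{t-1,i}^{k_t},\qquad \pi_t=(1-\gamma)\widetilde\pi_t+\gamma\omega.
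\end{gathered}\tag{5}$$

The quantities in (2) are $\bar v=\mathbb E\sum_tv_t$ and

$$J_T=\sigma^2\mathbb E\sum_t\eta_t[\chi_t-v_t]_+,\qquad \chi_t=\sum_iq_{t,i}\langle A_{t,i}-Q_t,\nabla_{G_t}u_{t,i}\rangle.$$

## 3 THE PRICE PAID BY EVERY PROCEDURE

For $T\ge16$, define

$$\Lambda_T=\log T\log\log T,\quad \sqrt{\log T},\quad \log\log T,\quad 1\qquad\text{for } d=1,\ d=2,\ d=3,\ d\ge4,$$

respectively.

**Theorem 1 (Unavoidable response).** *Fix $m,r$ with $d\ge2$, and $N\ge2$. There is $c(m,r)>0$ such that $\mathfrak C_T\ge c(m,r)\sqrt{\Lambda_T}$ for all large $T$. If $d\ge4$, then for a standard Gaussian matrix $Z$,*

$$\boxed{\ \liminf_{T\to\infty}\mathfrak C_T\ \ge\ \frac1{16}\sqrt{\frac{\mathbb E|\nabla\kappa(Z)|^2}{\mathbb E\|DP_Z\|_{\rm HS}^2}}\ \ge\ \frac1{64}\sqrt{\frac{m}{(d-3)\log(em/d)}}.\ } \tag{6}$$

*The hard instances use two constant offsets and signals that depend on past observations.*

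The two offsets are $\pm\sigma T^{-1/4}E$ for a matrix unit $E$. A hidden sign decides which is better, through a small perturbation of the signal distribution shaped like a derivative of $\kappa$.

An ordinary two-point argument is insufficient, because a procedure with slight knowledge of the sign can leave the candidates' convex hull and profit there. We therefore recenter the perturbation at the posterior mean of the sign in every round. The Bayes action is then exactly $P(G_t)$ after every history, while the correct candidate keeps its advantage. Appendix B gives the proof.

**Disagreement controls the divergence.** A matching upper bound must hold for arbitrarily large offsets. Two very different offsets can give almost the same actions, so interpolating them linearly loses too much. We use a different path.

**Lemma 2 (Uniform comparison of polar memories).** *Let $m>r$, $x_0,x_1\in\mathbb R^{m\times r}$, and $\delta^2=\mathbb E|P(x_0+Z)-P(x_1+Z)|^2$. There is a piecewise smooth path $(x_\theta)_{0\le\theta\le1}$ joining them such that, for almost every $z$,*

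$$\begin{aligned}
|P(x_0+z)-P(x_1+z)|&\le C\delta(1+|z|)^2\int_0^1[1+s(x_\theta+z)^{-1}]\,\mathrm d\theta,\\
|\kappa(x_0+z)-\kappa(x_1+z)|&\le C\delta(1+|z|)^2\int_0^1[1+s(x_\theta+z)^{-2}]\,\mathrm d\theta.
\end{aligned}\tag{7}$$

*The constant depends only on $m,r$.*

**A band-limited correction.** Fix a real radial kernel $K$ whose Fourier transform is smooth, takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Write $K_h=h^{-mr}K(\cdot/h)$. With $h=\sigma/\sqrt{4\log T}$, use

$$\begin{gathered}
u_{t,i}=\langle G_t,A_{t,i}\rangle-\sigma^2(\kappa*K_h)(G_t+B_{t,i}),\qquad
\eta_t=\frac1{\sigma\sqrt{\Lambda_T(r+\sum_{j<t}w_j)}},\\
q_{t,i}\propto\exp\Big(\eta_t\sum_{j\le t}u_{j,i}\Big),\qquad Q_t=\sum_{i=1}^Nq_{t,i}A_{t,i}.
\end{gathered}\tag{8}$$

Only the correction is smoothed. The candidates are unchanged, and no safety action is needed.

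**Theorem 3 (Matching oracle).** *For $m>r$, $N\ge2$ and $T\ge16$, procedure (8) satisfies*

$$\mathrm{Ex}_T\le C(m,r,N)\,\sigma\sqrt{\Lambda_T(r+V)}$$

*on every instance. Consequently $\mathfrak C_T\asymp\sqrt{\Lambda_T}$ for fixed $m,r,N$ with $d\ge2$.*

Gaussian noise nearly erases frequencies above $1/h$, so the smoothing bias is $O(\sigma/T)$ per round. Smoothing also replaces $s^{-2}$ in (7) by $(s+h)^{-2}$, whose second moment produces $\Lambda_T$ for $d\ge2$. Appendix C proves Lemma 2 and Theorem 3.

## 4 THE WORST CASE OF THE SURE RULE

The *standard bank* is the one implemented in the source paper: the current gradient, full history, and exponential averages with coefficients $.5,.8,.95$. Its safety action is the previous full-history action. Write $\mathcal E=\mathbb E\sum_t|S_t|^2$.

**Theorem 4 (Sharp exponent).** *Let $m>r$ and $\alpha=\max\{1/2,\,3/(d+3)\}$. The following hold for the mixture or sampled output of (5) and all large $T$, with constants depending only on $m,r,N$.*

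*(a) On every instance, both $J_T$ and $\mathrm{Ex}_T$ are at most $C(\sigma T^\alpha+\sqrt{\mathcal E})\log T$.*

*(b) If $d\in\{1,2\}$, there is a feedback signal with $\mathcal E\le\sigma^2T$ on which the standard bank gives $\mathrm{Ex}_T\ge c\sigma T^\alpha/(\log T)^{13}$.*

*(c) If $d\in\{1,2\}$ and $\mathcal E$ is unrestricted, there is a deterministic signal path on which the standard bank gives $\mathrm{Ex}_T\ge c\sigma T^\alpha/(\log T)^4$.*

The first term of (2) is $O(\sqrt T)$. On these examples the response is therefore the leading term, and it corresponds to loss that is actually incurred. Procedure (8) has excess at most $T^{1/2+o(1)}$ on the same examples.

**Where the exponent comes from.** Take $\sigma=1$ and ignore logarithms. Suppose the weight is concentrated on the current-gradient candidate. With probability about $\eta^{d+1}$, noise brings that candidate close enough to rank loss for its correction to move the weight to a stale memory. The rule can then lose $1/\eta$ before it recovers.

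The temperature records only $O(1)$ disagreement for this episode. It therefore settles where $\eta^{-2}\approx T\eta^{d+1}$, and the total loss is $T\eta^d\approx T^{3/(d+3)}$. Appendix D makes this rigorous, including the power correction and fixed share.

## 5 DISCUSSION AND CONCLUSION

One extra row suffices for Stein's identity for polar memories. Among shapes with at least two extra rows, an oracle that charges only disagreement, with a constant independent of the horizon, exists exactly when there are at least four. Even then, the constant must grow polynomially with dimension at fixed $m-r$.

Theorem 1 uses feedback and prescribed offsets, and we do not prove it for deterministic signals or for the standard bank. The order of $\mathfrak C_T$ at $d=1$ remains open, as does a matching upper bound for the dimension dependence in (6). Procedure (8) requires an $mr$-dimensional convolution, and we make no efficiency claim for it. Theorem 4 is asymptotic and does not concern deterministic rounding, so it does not explain the source paper's finite-horizon measurements.

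## A CONVENTIONS AND RANK-BOUNDARY ESTIMATES

By rescaling we take $\sigma=1$. Constants $c,C>0$ may depend on $m,r,N,K$ and on parameters explicitly held fixed. We write $\varphi_a$ for the density of $N(0,aI_{mr})$.

Let $x$ have full rank, singular triples $(s_j,\mathsf u_j,\mathsf v_j)$, and range projector $\Pi$. The polar differential (Gawlik & Leok, 2016; source paper, Appendix A) is given by

$$\mathsf u_j^\top DP_x[E]\mathsf v_k=\frac{\mathsf u_j^\top E\mathsf v_k-\mathsf u_k^\top E\mathsf v_j}{s_j+s_k},\qquad
(I-\Pi)DP_x[E]\mathsf v_k=\frac{(I-\Pi)E\mathsf v_k}{s_k}. \tag{A.1}$$

It is self-adjoint and $DP_x[x]=0$. Its nonzero eigenvalues are $1/s_j$, each with multiplicity $d$, and $2/(s_j+s_k)$ for $j<k$. Moreover,

$$\nabla\kappa=\sum_j\kappa_j'\mathsf u_j\mathsf v_j^\top,\qquad d\le-s_j^2\kappa_j'\le C,\qquad \|D^kP_x\|\le Cs(x)^{-k}\quad(k\le3). \tag{A.2}$$

The first two statements follow from (3). For the third, let $\mathcal H(x)=\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. For $y$ near $x$, $P(y)$ is the upper right block of

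$$\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(\mathcal H(y)-s(x)/2-\mathrm iu)^{-1}\,\mathrm du.$$

Differentiating under the integral gives the bound.

**Lemma A.1.** *(i) For fixed $b\ge0$, uniformly in $x$ and $\epsilon>0$,*

$$\mathbb E\big[(1+|Z|)^b\mathbf 1\{s(x+Z)\le\epsilon\}\big]\le C\epsilon^{d+1}.$$

*Also $\Pr\{s(Z)\le\epsilon\}\ge c\epsilon^{d+1}$ for $\epsilon\le1$.*

*(ii) Fix a bounded $W\ge0$ that decays faster than every power, and $a\in\{1,2\}$ with $a\le d$. Then, for all $x$ and $h>0$,*

$$\int W(y)s(x-hy)^{-a}\,\mathrm dy\le C(s(x)+h)^{-a}.$$

*Proof.* (i) Let $\rho_j$ be the distance from column $j$ of $M=x+Z$ to the span of the others. As in the source paper's Lemma B.1, $\operatorname{tr}(M^\top M)^{-1}=\sum_j\rho_j^{-2}$, so $r^{-1/2}\min_j\rho_j\le s(M)\le\rho_1$. Given the other columns, $\rho_j$ is the norm of a shifted standard Gaussian in $\mathbb R^{d+1}$, with no shift if $x=0$. This proves both claims for $b=0$. Hence every unit cube meets $\{s\le\epsilon\}$ in volume at most $C\epsilon^{d+1}$. Summing over cubes gives general $b$.

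(ii) By homogeneity take $h=1$. The integrals of $s^{-a}$ over unit cubes are uniformly bounded, which settles the case $s(x)\le1$. Otherwise $s(x-y)\ge s(x)/2$ for $|y|\le s(x)/2$, and the remaining cubes contribute $O(s(x)^{-a})$ by the decay of $W$. □

Put $\varrho(h)=1+\int_h^1u^{d-4}\,\mathrm du$. Summing (i) over geometric shells with a sufficiently large ratio gives

$$\mathbb E\big[(1+|Z|)^b(s(x+Z)+h)^{-4}\big]\le C\varrho(h),\qquad
\mathbb E\big[s(Z)^{-4}\mathbf 1\{s(Z)\ge h\}\big]\asymp\varrho(h). \tag{A.3}$$

The first holds for $h\le1$ and the second for small $h$. If $d\ge2$ and $h\asymp(\log T)^{-1/2}$, then $\varrho(h)\asymp\Lambda_T$.

The rank-deficient set has codimension $d+1\ge2$, so almost every translate of a smooth curve avoids it. Together with local integrability, this shows that the pointwise derivatives of $P$ are weak derivatives. The same holds for $\kappa$ when $d\ge2$. In particular, $\mathbb E\langle Z,P(x+Z)\rangle=\mathbb E\kappa(x+Z)$.

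## B THE LOWER BOUND FOR ALL PROCEDURES

Assume $d\ge2$. By duplicating candidates we may take $N=2$. Let $E$ be the $(1,1)$ matrix unit, and put

$$\Psi=-\langle\nabla\kappa,E\rangle,\qquad \nu=\mathbb E|DP_Z[E]|^2\in(0,\infty).$$

The function $\Psi$ is odd.

**Lemma B.1 (Recentered perturbation).** *Fix $\tau\in(0,1/2]$ and $\beta=\tau/(1+\tau)$. For each $T$, let $g(x)=\int e^{\mathrm i\langle\zeta,x\rangle}\mu(\mathrm d\zeta)$ be real and odd, where $\mu$ is a compactly supported complex measure. Let*

$$F=\int e^{|\zeta|^2/(2\beta)}|\mu|(\mathrm d\zeta),\qquad \Gamma=\int\Psi g\varphi_{1+\tau},\qquad \mathcal I\ge\int g^2\varphi_{1+\tau}^2/\varphi_1.$$

*Suppose $F=o(T^{1/4})$, and $\Gamma,\mathcal I$ are bounded below by positive constants. Then*

$$\mathfrak C_T\ge(1-o(1))\frac{\Gamma}{16\sqrt{\mathcal I\nu}}.$$

*Proof.* **The instance.** Define

$$f(y)=\int e^{\mathrm i\langle\zeta,y\rangle/\beta+|\zeta|^2/(2\beta)}\mu(\mathrm d\zeta).$$

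This function is real, odd, and bounded by $F$. If $Y\sim\varphi_\tau$, its law given $Y+Z=x$ is $N(\beta x,\beta I)$. Therefore

$$\widetilde g:=(f\varphi_\tau)*\varphi_1=g\varphi_{1+\tau},\qquad
M(x):=\int yf(y)\varphi_\tau(y)\varphi_1(x-y)\,\mathrm dy=x\widetilde g(x)+\nabla\widetilde g(x).$$

Set $\Delta=T^{-1/4}$, $\epsilon=1/(2\sqrt{T\mathcal I})$ and $p=2\epsilon F=o(1)$. The candidates are $P(G_t\pm\Delta E)$. Draw a uniform sign $\iota$, and define $b_t=\mathbb E[\iota\mid G_1,\dots,G_t]$ recursively from $b_0=0$. Given $\iota$ and the past, draw $S_t$ from

$$(1-p)\delta_0+\big[p+\epsilon(\iota-b_{t-1})f(y)\big]\varphi_\tau(y)\,\mathrm dy. \tag{B.1}$$

This is a probability measure because $f$ is odd and $p=2\epsilon F$. Placing the sampling seeds in $\mathcal F_0$, hidden from the procedure, makes each value of $\iota$ an instance.

**The procedure's gain.** Average over $\iota$. Given the past observations, $S_t$ has law $(1-p)\delta_0+p\varphi_\tau$, and $G_t$ has density

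$$\phi=(1-p)\varphi_1+p\varphi_{1+\tau}\ge\varphi_1/2.$$

Thus $\mathbb E[S_t\mid G_1,\dots,G_t]$ is a positive multiple of $G_t$, and every procedure satisfies

$$\mathbb E\langle S_t,Q_t\rangle\le\mathbb E\langle S_t,P(G_t)\rangle. \tag{B.2}$$

Bayes' rule gives $b_t-b_{t-1}=\epsilon(1-b_{t-1}^2)(\widetilde g/\phi)(G_t)$. These are martingale increments, so $\mathbb Eb_t^2\le2T\epsilon^2\mathcal I=1/2$.

**The correct candidate's gain.** Write $e=\iota\Delta E$. Given $\iota$ and the past observations, the advantage of $P(G_t+e)$ over $P(G_t)$ is

$$\int\big\langle p\beta x\varphi_{1+\tau}(x)+\epsilon(\iota-b_{t-1})M(x),\ P(x+e)-P(x)\big\rangle\,\mathrm dx.$$

Since $\langle x+e,P(x+e)-P(x)\rangle\ge0$, the first summand contributes at least

$$-p\Delta\int|P(x+e)-P(x)|\varphi_{1+\tau}(x)\,\mathrm dx\ge-Cp\Delta^2.$$

The last step uses (A.2) and Lemma A.1.

For the second summand, the convolution formula gives $\|\partial_E^2M\|_{L^1}\le CF$. Shifting the variable and expanding $M$ yields

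$$\int\langle M(x),P(x+e)-P(x)\rangle\,\mathrm dx=\iota\Delta\int\langle M,\partial_EP\rangle+O(F\Delta^2).$$

By self-adjointness, $\langle x,\partial_EP(x)\rangle=0$. Hence

$$\int\langle M,\partial_EP\rangle=\int\langle\nabla\widetilde g,\partial_EP\rangle=-\int\widetilde g\,\partial_E\kappa=\Gamma.$$

Finally, $\mathbb E[\iota(\iota-b_{t-1})]=1-\mathbb Eb_{t-1}^2\ge1/2$. With (B.2), the excess averaged over the two instances is, for large $T$, at least

$$T\epsilon\Delta(\Gamma/2-CF\Delta)\ge\frac{\Gamma\sqrt T\Delta}{8\sqrt{\mathcal I}}. \tag{B.3}$$

**The disagreement.** By Cauchy–Schwarz and dominated convergence, the average of $V$ over the two instances is at most

$$4T\Delta^2\sup_{|u|\le\Delta}\int|DP_x[E]|^2\phi(x-uE)\,\mathrm dx=(4+o(1))\nu T\Delta^2.$$

Since $T\Delta^2\to\infty$, the additive $r$ in (4) is negligible. Average (4) over $\iota$, apply Jensen's inequality, and compare with (B.3). □

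*Proof of Theorem 1 for $d=2,3$.* Take $\tau=1/2$, $h^2=48/\log T$, $\Theta=\Psi\varphi_{3/2}\in L^1$, and $g=\Theta*K_h$. Then $g$ is real and odd. Its Fourier transform is bounded and supported in $|\zeta|\le2/h$, so

$$F\le Ch^{-mr}e^{6/h^2}=T^{1/8+o(1)}.$$

Since $0\le\widehat K\le1$, Plancherel's identity gives $\Gamma=\int\Theta g\ge\|g\|_{L^2}^2$. Since $\varphi_{3/2}^2/\varphi_1$ is bounded, we may take $\mathcal I=C\|g\|_{L^2}^2$. By Lemma B.1 it remains to show that $\|g\|_{L^2}^2\ge c\varrho(h)$.

By (A.2) and $s(x)\le|x|$, we have $|\Theta|\le Cs^{-2}$ and $|\nabla\Theta|\le Cs^{-3}$. Use the gradient bound when $h|y|\le s(x)/2$ and the value bound otherwise. In both cases,

$$|\Theta(x-hy)-\Theta(x)|\le C\frac{h|y|}{s(x)}\big[s(x)^{-2}+s(x-hy)^{-2}\big].$$

Lemma A.1(ii) now gives $|g-\Theta|\le Chs^{-3}$. On $\mathcal A=\{s\ge Rh\}$ we obtain

$$\|g\|_{L^2}^2\ge\frac12\int_{\mathcal A}\Theta^2\varphi_1-\frac C{R^2}\int_{\mathcal A}s^{-4}\varphi_1.$$

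Invariance under row and column permutations lets us replace $\Psi^2$ in the first integral by $|\nabla\kappa|^2/(mr)\ge cs^{-4}$. Also $\varphi_{3/2}^2\varphi_1$ is a multiple of $\varphi_{3/7}$. By scaling and (A.3), the right side is at least $(c-C/R^2)\varrho(Rh)$. A large fixed $R$ completes the proof. □

*Proof of Theorem 1 for $d\ge4$.* Now $\Psi\in L^2(\varphi_1)$. Finite sine sums are dense among the odd functions in this space, by uniqueness of the Fourier transform. Apply Lemma B.1 to a fixed sine sum $g$ close to $\Psi$. Let $T\to\infty$, then $\tau\downarrow0$, and then $g\to\Psi$. This gives

$$\liminf_T\mathfrak C_T\ge\tfrac1{16}\sqrt{\mathbb E\Psi(Z)^2/\nu}.$$

All matrix units give the same two moments. Summing over them proves the first inequality in (6).

For the second we use the inverse Wishart moments (von Rosen, 1988):

$$\mathbb E\sum_js_j^{-2}=\frac r{d-1},\qquad \mathbb E\sum_js_j^{-4}=\frac{r(m-1)}{d(d-1)(d-3)}.$$

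By (A.2), $\mathbb E|\nabla\kappa|^2\ge d^2\,\mathbb E\sum_js_j^{-4}\ge rm/(d-3)$.

Order the singular values increasingly. For $k\ge2$, delete $q=\lfloor k/2\rfloor$ columns of $Z$. By interlacing, at least $k-q$ singular values of the remaining matrix are at most $s_k$. The first Wishart formula, applied to that matrix, gives $(k-1)\mathbb Es_k^{-2}\le2r/(d+q-1)$. Thus

$$\mathbb E\|DP_Z\|_{\rm HS}^2\le\frac{dr}{d-1}+4\sum_{k\ge2}(k-1)\mathbb Es_k^{-2}
\le2r+16r\sum_{1\le q\le r/2}\frac1{d+q-1}\le16r\log\frac{em}d.$$

Dividing the two estimates proves (6). □

## C UNIFORM COMPARISON AND THE MATCHING ORACLE

*Proof of Lemma 2.* **A common base point.** We first find $|z_0|\le2$ such that the polar decompositions $x_i+z_0=P_iW_i^{-1}$, with $W_i\succ0$, satisfy

$$|P_0-P_1|+|W_0-W_1|\le C\delta. \tag{C.1}$$

Put $X_i=(I+x_i^\top x_i)^{-1/2}$, $Y_i=x_iX_i$, and

$$F_i(z)=Y_i+zX_i=(x_i+z)X_i,\qquad p_i=\det(F_i^\top F_i).$$

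The pairs $(X_i,Y_i)$ lie in the compact set $\{X^\top X+Y^\top Y=I\}$. For every pair in this set, the corresponding polynomial $p$ is nonzero. Indeed, $Y$ is injective on $\ker X$, and $zX$ can be prescribed freely on $(\ker X)^\perp$.

By compactness, $p_0p_1$ has supremum at least $c$ on the unit ball and has bounded coefficients. Hence $p_0p_1\ge c$ on some ball of radius $c$ inside $\{|z|\le2\}$. On that ball, $s(x_i+z)\ge s(F_i(z))\ge c$. Markov's inequality gives a point $z_0$ there with $|P_0-P_1|\le C\delta$. Also $|W_i|\le C$.

Let $\Pi_i(z)$ be the range projector of $x_i+z$. It equals $F_i\operatorname{adj}(F_i^\top F_i)F_i^\top/p_i$. Thus $p_0p_1(\Pi_0-\Pi_1)$ is a polynomial of degree at most $4r$. Since $\Pi=PP^\top$, its $L^2$ norm on $\{|z|\le2\}$ is at most $C\delta$. Equivalence of norms on polynomials of bounded degree gives $\|D\Pi_0-D\Pi_1\|\le C\delta$ at $z_0$.

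Differentiating $\Pi_i(z)(x_i+z)=x_i+z$ at $z_0$ gives $D\Pi_i[E]P_i=(I-\Pi_i)EW_i$. Subtracting the two identities,

$$|(I-\Pi_0)E(W_0-W_1)|\le C\delta|E|\quad\text{for all }E.$$

As $m>r$, the projector $I-\Pi_0$ is nonzero. This proves (C.1).

**The path.** First interpolate linearly from $W_0$ to $W_1$, keeping $P_0$ fixed. Then rotate $P_0$ to $P_1=e^\Xi P_0$, where $\Xi$ is skew and $|\Xi|\le C\delta$. Such a $\Xi$ exists because the compact group $SO(m)$ acts smoothly and transitively on the isometries when $m>r$. Call the resulting matrix path $N_\theta$ and set $x_\theta=N_\theta-z_0$.

Write $E=z-z_0$ and $M=N_\theta+E$, with singular triples $(s_j,\mathsf u_j,\mathsf v_j)$ and $s=s(M)$. For almost every $z$, $M$ has full rank along the whole path. Dots denote derivatives in $\theta$.

On the rotation leg, $\dot M=\Xi(M-E)$ up to a constant time change. Equivariance of $P$ and invariance of $\kappa$ give

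$$|\dot P|\le C\delta(1+|E|/s),\qquad |\dot\kappa|\le C\delta|E|/s^2.$$

On the first leg,

$$\dot M=-(M-E)\dot WP_0^\top(M-E),$$

where $\dot W$ is symmetric and $|\dot W|\le C\delta$. Thus $|\mathsf u_j^\top\dot M\mathsf v_j|\le C\delta(s_j+|E|)^2$, and (A.2) gives $|\dot\kappa|\le C\delta(1+|E|/s)^2$. Since $(I-\Pi)M=0$, the second component of (A.1) is at most $C\delta|E|(1+|E|/s)$.

For the first component we use the dilation argument of the source paper's Lemma E.1. The vector $(\mathsf u_k;\mathsf v_k)$ is an eigenvector of $\mathcal H(N_\theta)+\mathcal H(E)$ with eigenvalue $s_k$. Its projection onto the nonpositive spectral subspace of $\mathcal H(N_\theta)$ therefore has norm at most $\sqrt2|E|/s_k$. The positive subspace is $\{(P_0y;y):y\in\mathbb R^r\}$, so $|\mathsf u_k-P_0\mathsf v_k|\le2|E|/s_k$. Consequently

$$\mathsf u_j^\top\dot M\mathsf v_k=-s_js_k\,\mathsf v_j^\top\dot W\mathsf v_k+O\big(\delta|E|(s_j+s_k+|E|)\big).$$

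The leading term is symmetric in $j,k$ and cancels in (A.1). Hence $|\dot P|\le C\delta|E|(1+|E|/s)$. Integrating along both legs proves (7). □

*Proof of Theorem 3.* Condition on $\mathcal F_{t-1}$ and write $\mathbb E_t$ for the conditional expectation. Put $x_i=S_t+B_{t,i}$, $\kappa_h=\kappa*K_h$, and

$$\xi_{t,i}=u_{t,i}-\langle S_t,A_{t,i}\rangle=\langle Z_t,P(x_i+Z_t)\rangle-\kappa_h(x_i+Z_t).$$

**Bias.** Stein's identity gives

$$\mathbb E_t\xi_{t,i}=\int\kappa(x_i+z)(\varphi_1-\varphi_1*K_h)(z)\,\mathrm dz.$$

The second factor has Fourier transform $e^{-|\zeta|^2/2}(1-\widehat K(h\zeta))$, supported in $|\zeta|\ge1/h$. This transform and its derivatives up to order $mr+1$ have $L^1$ norm at most $Ce^{-1/(4h^2)}=C/T$. The factor is therefore bounded by $CT^{-1}(1+|z|)^{-mr-1}$. Since $\kappa$ has uniformly bounded integrals over unit cubes,

$$|\mathbb E_t\xi_{t,i}|\le C/T. \tag{C.2}$$

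**Second moments.** Apply Lemma 2 to a pair $x_i,x_j$, for which $\delta^2\le\mathbb E_tw_t$. If $d\ge2$, the inner-product part of $\xi_{t,i}-\xi_{t,j}$ has second moment at most $C\delta^2$, by (7) and Lemma A.1(i). By (7) and Lemma A.1(ii),

$$|\kappa_h(x_i+z)-\kappa_h(x_j+z)|\le C\delta(1+|z|)^2\int_0^1\big[1+(s(x_\theta+z)+h)^{-2}\big]\,\mathrm d\theta.$$

By (A.3), this has second moment at most $C\delta^2\Lambda_T$.

If $d=1$, splitting at $|Z_t|^2=C\log T$ bounds the second moment of the inner-product part by $C(\delta^2\log T+1/T)$. For the other part, write $\kappa_h=\operatorname{div}(P*K_h)$ and differentiate the kernel. The first line of (7) gives the preceding display with integrand $h^{-1}[1+(s+h)^{-1}]$. The second moment is then at most $C\delta^2h^{-2}\log(e/h)$. In all cases,

$$\mathbb E_t\max_{i,j}(\xi_{t,i}-\xi_{t,j})^2\le C(\Lambda_T\mathbb E_tw_t+1/T). \tag{C.3}$$

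**The potential.** We use the standard decreasing-rate argument (de Rooij et al., 2014). Let $\bar u_t=\sum_{j\le t}u_j$, let $\pi_{t,i}\propto e^{\eta_t\bar u_{t-1,i}}$, and put $\Phi_\eta(u)=\eta^{-1}\log(N^{-1}\sum_ie^{\eta u_i})$. Then

$$\langle q_t,u_t\rangle=\Phi_{\eta_t}(\bar u_t)-\Phi_{\eta_t}(\bar u_{t-1})+\mathrm{KL}(q_t\|\pi_t)/\eta_t.$$

Since $\Phi_\eta$ is nondecreasing in $\eta$, the potential differences sum to at least $\max_i\bar u_{T,i}-\eta_T^{-1}\log N$. Pinsker's inequality gives

$$\langle q_t-\pi_t,\xi_t\rangle\le\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}+\frac{\eta_t}8\max_{i,j}(\xi_{t,i}-\xi_{t,j})^2.$$

For every fixed index $a$, it follows that

$$\sum_t\langle S_t,A_{t,a}-Q_t\rangle\le\frac{\log N}{\eta_T}+\sum_t\Big[\langle\pi_t,\xi_t\rangle-\xi_{t,a}+\frac{\eta_t}8\max_{i,j}(\xi_{t,i}-\xi_{t,j})^2\Big].$$

Both $\pi_t$ and $\eta_t$ are predictable. By (C.2) and (C.3), the expectation is at most $C\,\mathbb E[1+\eta_T^{-1}+\Lambda_T\sum_t\eta_tw_t]$. Since $w_t\le4r$,

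$$\sum_t\frac{w_t}{\sqrt{r+\sum_{j<t}w_j}}\le C\sqrt{r+\sum_tw_t}.$$

Jensen's inequality finishes the proof. □

## D THE EXPONENT OF THE SURE RULE

Write $\ell=\log T$. In (5), $c/\sqrt T\le\eta_t\le C$ and $2^{-1/2}\le k_t\le1$. The loss is affine in the action, so sampled and mixture outputs have the same expected loss.

*Proof of Theorem 4(a).* By (2) and $\bar v\le rT$, it suffices to bound $\mathbb E\sum_t\eta_t|\chi_t|$. Suppress $t$, and put $z_i=1/s(G+B_i)$ and $z_0=0$. We have

$$q_i|A_i-Q|\le\sqrt v,\qquad |\nabla u_i|\le C(1+|G|z_i+z_i^2),\qquad q_i\le(T+1)^3e^{\eta(2\sqrt r|G|-z_i)}.$$

The last bound compares candidate $i$ with the safety action. If $z_i\ge4\sqrt r|G|$ and $\eta z_i\ge40\ell$, it shows that index $i$ contributes at most $C/T$ to $\eta|\chi|$. Otherwise,

$$z_i^2\le C|G|z_i+z_i^2\mathbf 1\{\eta z_i\le40\ell\}.$$

Set $z_*=T^{1/(d+3)}$ and $Y_i=1+|G|\min(z_i,T)+\min(z_i,z_*)^2$. Then

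$$\eta|\chi|\le\frac CT+C\sum_i\Big[\eta\sqrt v\,Y_i+\ell z_i\mathbf 1\{z_i>z_*\}+|G|z_i\mathbf 1\{z_i>T\}\Big].$$

By Lemma A.1(i), the last two terms have conditional means at most $C\ell z_*^{-d}$ and $C(1+|S_t|)/T$. The same lemma gives

$$\mathbb E_tY_i^2\le C\ell\big(1+|S_t|^2+z_*^{(3-d)_+}\big).$$

The temperature schedule gives $\sum_t\eta_t^2v_t\le C\ell$ on every path. By Cauchy–Schwarz,

$$\mathbb E\sum_t\eta_t|\chi_t|\le C\ell\Big(\sqrt{\mathcal E+Tz_*^{(3-d)_+}}+Tz_*^{-d}\Big)\le C\ell\big(\sqrt{\mathcal E}+T^\alpha\big).\qquad\square$$

*Proof of Theorem 4(b,c).* Let index 1 be the current-gradient candidate, which is our comparator. Call the other five actions, including the safety action, *stale*. Fix an isometry $U$. The signal runs in cycles of four rounds:

$$0\ \ (\text{trap}),\qquad -aU\ \ (\text{load}),\qquad \lambda U\ \ (\text{collect}),\qquad bU\ \ (\text{reset}).$$

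Let $\eta$ and $z=1/s(Z_t)$ denote values in the cycle's trap round. The two constructions are:

- **For (b):** $\lambda=\ell^{3/4}+\min(z,1/\eta)$, $a=\ell^4\lambda$ and $b=\ell^2\lambda$, for at most $n=\lfloor T/\ell^{10}\rfloor$ cycles.
- **For (c):** $\lambda=\ell^{3/4}+2^k$, $a=T^3$ and $b=T$, for $n=\lfloor T/4\rfloor$ cycles. Each $k$ is drawn in advance, independently and uniformly from $\{0,\dots,\lfloor\log_2T\rfloor\}$.

Call the noise in a round *good* if $|Z_t|\le\ell^{2/3}$. Let $X_j$ be $r$ plus the sum of $v_t$ before cycle $j$, and put $M=T^{2/(d+3)}$. Cycle $j\le n$ is *active* if all earlier noise is good and $X_j\le RM$, for a constant $R$ chosen below. In an active cycle,

$$\eta\ge c(RM)^{-1/2}\ge T^{-0.26}.$$

In (b), the signal is zero after the last active cycle. In (c), it is zero after cycle $n$, and activity is used only in the analysis.

Bad noise has probability smaller than every power of $T$, and all amplitudes are at most $T^3$. It therefore contributes negligibly to each expectation below. The pathwise statements assume good noise.

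**Step 1: actions and scores.** Each stale memory is $\sum_{j\le t}\beta^{t-j}G_j$ with $\beta\in\{.5,.8,.95,1\}$. In this sum, each load term outweighs the following collect and reset terms by a diverging factor. From round 2 onward, the signal part is thus $-a'U$ with

$$a'\ge c\,a_{\min}\sum_{j\le t}\beta^{t-j},$$

where $a_{\min}=\ell^4$ in (b) and $T^3$ in (c). The noise part has norm at most $\ell^{2/3}\sum_{j\le t}\beta^{t-j}$. So from round 3 onward, every stale action is within $\theta$ of $-U$ and has divergence at most one. Here $\theta=\ell^{-3}$ in (b) and $T^{-2}$ in (c).

Outside trap rounds, $|A_{t,1}-P(S_t)|\le C\ell^{2/3}/|S_t|=o(1)$ and $\kappa(G_t)\le1$. We obtain three facts.

1. In every round, $u_i-u_1\le\kappa(G_t)$, because $u_i\le\|G_t\|_*$.
2. In reset rounds, $u_i-u_1\le-b$ for all $i\ne1$.
3. In load rounds after the first, all actions are within $\theta$ of $-U$. Since $\langle-U,A\rangle=r-|A+U|^2/2$ for an isometry $A$, we have $\eta|u_i-u_j|\le C\eta(a\theta^2+\ell\theta+1)\le C$.

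**Step 2: ordinary cycles add little disagreement.** Define

$$y_t=\max_{i\ne1}\frac{q_{t,i}/\omega_i}{q_{t,1}/\omega_1}.$$

Both $1-q_{t,1}$ and $v_t$ are at most $Cy_t$. Suppose $y_{t-1}\le T^{-2/3}$. Then $k_t\ge1-Cy_{t-1}$, so the power correction changes the ratio to $y_{t-1}^{k_t}\le y_{t-1}+\gamma$. Since $\widetilde\pi_{t,1}\ge\omega_1$, sharing adds at most another $\gamma$. Thus

$$y_t\le(y_{t-1}+2\gamma)\exp\Big(\eta_t\max_{i\ne1}(u_{t,i}-u_{t,1})\Big). \tag{D.1}$$

Call a cycle after the first *quiet* if $\eta z\le1$. We claim that every active cycle ends with $y\le T^{-0.7}$, and that $y\le T^{-2/3}$ throughout a quiet one. Within a cycle the temperature stays in $[\eta/2,\eta]$.

In the first cycle or a nonquiet cycle, $\eta b\ge c\ell^2$. The prior ratio is always at most $(T+1)^3$, so fact 2 proves the claim.

In a quiet cycle, use induction and (D.1). By fact 1, the first three exponential factors have product at most $e^{\eta(Cz+2)}\le C$. Hence $y$ stays below $T^{-2/3}$. Since $b/2\ge Cz+3$, the cycle ends with

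$$y\le(T^{-0.7}+8\gamma)e^{-\eta}\le T^{-0.7}.$$

**Step 3: the temperature stays high.** A cycle $j\ge2$ is nonquiet with conditional probability at most $C\eta^{d+1}$. If it is active, Step 2 bounds the conditional mean of $X_{j+1}-X_j$ by

$$CX_j^{-(d+1)/2}+CT^{-2/3},$$

with $C$ independent of $R$. The increments over active cycles with $X_j\ge M$ therefore have expected sum at most $C(TM^{-(d+1)/2}+T^{1/3})\le CM$. Exceeding $RM$ requires this sum to be at least $(R-1)M-4r$. By Markov's inequality, a large fixed $R$ makes all $n$ cycles active with probability at least $1/2$.

**Step 4: a nearly singular trap causes loss.** In an active cycle after the first, suppose

$$\eta z\ge20\ell,\qquad 1\le\eta\lambda\le C\ell^{3/4}. \tag{D.2}$$

The first condition has probability at least $c(\eta/\ell)^{d+1}$ by Lemma A.1. In (b) it implies the second. In (c) the second holds independently with probability at least $c/\ell$.

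In the trap round, $u_1\le\sqrt r\,\ell^{2/3}-z$. A stale memory has score at least $-\sqrt r\,\ell^{2/3}-1$ and prior mass at least $c/T$. Hence $q_1\le T^{-18}$. Comparing index 1 with an index of largest weight gives, in every round,

$$\pi_{t,1}\le\gamma+\omega_0^{-(1-k_t)}(6q_{t-1,1})^{k_t}. \tag{D.3}$$

Since $k_t\ge2^{-1/2}$, the load round has $\pi_1\le2/T$. By fact 3, it has $q_1\le C/T$ and $v\le C\theta^2$. The next exponent $k_t$ is therefore $1-o(1)$, and (D.3) gives $\pi_1\le T^{-1+o(1)}$ in the collect round.

Scores in that round differ by at most $C\lambda$, and $\eta\lambda=o(\ell)$. So $q_1=o(1)$ there, and the excess loss in the round is $(2r-o(1))\lambda\ge1/\eta$.

**Step 5: summation.** The excess loss is zero in trap rounds and nonnegative in collect and reset rounds. In a load round it is at least

$$-(1-q_1)\mathcal D(S_t,A_{t,1})\ge-C(1-q_1)\ell^{4/3}/a.$$

In (b), $\ell^{4/3}/a=o(\ell^{-3})$. Using Step 2 for quiet cycles and $d\le2$, an active cycle after the first has conditional expected excess at least

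$$c\eta^d\ell^{-3}-o(\ell^{-3})\eta^{d+1}-CT^{-2/3}\ \ge\ c\,T^{-d/(d+3)}\ell^{-3}.$$

By Step 3, the total is at least $cT^{3/(d+3)}\ell^{-13}$. Lemma A.1 gives $\mathbb E\lambda^2\le C\ell^{3/2}$, so $\mathcal E\le Cn\ell^{19/2}\le T$ for large $T$. This proves (b).

In (c), all load rounds together contribute at least $-1$. The event (D.2) contributes at least $c\eta^d\ell^{-4}$ per active cycle after the first. The expected total is therefore at least $cT^{3/(d+3)}\ell^{-4}$. The integers $k$ were drawn independently of the noise, so some fixed choice of them attains this bound. That choice is a deterministic signal path. □
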